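\documentclass[12pt]{article}

\usepackage[leqno]{amsmath}
\usepackage{amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{co}{Corollary}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\calX}{\mathcal X}
\newcommand{\calY}{\mathcal Y}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\calU}{\mathcal U}
\newcommand{\calV}{\mathcal V}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\bbN}{\mathbb N}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Ent}{Ent}

\title{Hierarchical orbital decompositions\\ along arbitrary chains of subgroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
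An orbital decomposition splits an observation into an equivariant part and an
invariant part under a group $G$. Kamiya and Takemura (2008) split the
equivariant part again by a subgroup $H$ and obtained three independent parts.
They assumed that the second action has a global cross section which is an orbit
of another subgroup. We remove both requirements and allow any finite number of
steps. Let $G$ be second countable and locally compact, and let $N$ be the
normalizer of the compact isotropy subgroup. We prove that a decomposition into
independent parts exists, outside a null set, along every chain of closed
subgroups if and only if $G/N$ is connected. The main step is an almost
everywhere principal orbit theorem for groups that need not be Lie groups. We
also give an exact criterion for a single subgroup, and a sharp lower bound on
the dependence when the criterion fails. The examples concern two Wishart
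matrices, two non-Lie groups and partial rankings.
\end{abstract}

\section{Introduction}

The length and the direction of a spherically distributed random vector are
independent. Kamiya, Takemura and Kuriki (2008) extended this fact to star-shaped
distributions and, more generally, to sample spaces on which a group $G$ acts with
a common compact isotropy subgroup $K$. An observation is then a pair $(y,z)$,
where $y\in G/K$ is equivariant and $z$ is invariant. Kamiya and Takemura (2008)
let a subgroup $H$ act on $G/K$ and split $y$ into a pair $(u,v)$. Their main
result, Theorem 3.4, states that $u$, $v$ and $z$ are independent under an extended
decomposable distribution, and gives their laws.

That theorem has two algebraic hypotheses. All isotropy subgroups of $H$ on $G/K$
must be conjugate, and the range of $v$ must be of the form $L/K$ for a closed
subgroup $L$. Both fail already for polar coordinates in $\bbR^3$. Take $G=SO(3)$,
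$K=SO(2)$, and let $H$ be the group of rotations about the vertical axis, so that
$u$, $v$ and $z$ should be the longitude, the latitude and the length. The poles
have larger isotropy subgroups than the other points, and $L/K$ can only be one
point, two points or the whole sphere. Deleting some $G$-orbits does not help,
since every orbit has poles. In fact, the choice $H=K$ shows that the first
hypothesis holds for all $H$ only when $K$ is normal.

Of course, polar coordinates do work outside a null set. In this paper we determine
exactly when the same is true in general. Let $G$ be any second countable locally
compact group and let $N$ be the normalizer of $K$. If $G/N$ is connected, then
\emph{every} chain $G\supset H_1\supset\cdots\supset H_k$ of closed subgroups gives
a decomposition into $k+2$ parts, which are independent under the corresponding
extended decomposable distributions (Theorem \ref{th:main}). The subgroups may be
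noncompact, disconnected or discrete. If $G/N$ is not connected, there is a subgroup
for which even two independent parts $u,v$ cannot be obtained from any positive
density (Corollary \ref{co:sharp}). For any $H$, the mutual information of $u$ and
$v$ is at least the entropy of the orbit type, and for Lie groups and discrete
groups this bound is attained (Theorem \ref{th:info}).

Several ingredients are known. Borel cross sections were studied by Bondar (1976).
Once a global cross section is available, the factorization of a relatively
invariant measure is standard (Barndorff-Nielsen, Bl{\ae}sild and Eriksen (1989),
Wijsman (1990)); for later uses with free actions, see Kamiya (2014) and Hashorva
(2026). Without a global cross section one can treat each orbit type separately
(Kamiya, Takemura and Kuriki (2008), Appendix B), or use quotient measures and
disintegrations over the orbits (Andersson (1982), Gentner and Last (2011),
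J\"ustel (2018)). These methods do not decide whether almost all orbits have the
same type, which is what independence requires.

When $G$ is a Lie group and $G/K$ is connected, that question is answered by the
classical principal orbit theorem. Biller (2003) extended parts of the Lie theory to
proper actions of general groups on cohomology manifolds. Our space $G/K$, however,
may be infinite-dimensional or not locally connected, and the tubes on which the
classical theorem rests need not exist for non-Lie groups (Chirvasitu (2024)). To our
knowledge, the principal orbit theorem in this generality (Theorem \ref{th:generic}),
the characterization by $G/N$ (Theorem \ref{th:all}) and the resulting theorem for
arbitrary chains are new.

Section 2 fixes the setting and lists the results that we quote. Section 3 deals
first with the existence of the decompositions and then with their distributions.
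Section 4 treats the two-sample Wishart problem (Section 4.1), non-Lie groups
(Section 4.2) and partial rankings (Section 4.3).

\section{Orbital decomposition and orbit types}

This section recalls the framework of Kamiya and Takemura (2008) and four classical
results.

\subsection{Orbital decomposition}

Throughout, $G$ is a second countable, locally compact Hausdorff group with identity
component $G^\circ$. We fix a compact subgroup $K$ and put
\[
N=\{g\in G: gKg^{-1}=K\},\qquad \calY=G/K.
\]
A coset space modulo a compact subgroup always carries the image of a left Haar
measure; on $\calY$ this measure is written $\mu_\calY$. A set is \emph{conull} if
its complement is null.

Let $G$ act on a measurable space $\calX$. We assume that there is a \emph{global
cross section} $\calZ$ with isotropy subgroup $K$, that is, a set which meets every
orbit once and satisfies $G_z=K$ for all $z\in\calZ$. We also assume that the
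\emph{orbital decomposition}
\[
x=gz\ \leftrightarrow\ (y,z)=(gK,z)\in\calY\times\calZ
\]
is bimeasurable and that the dominating measure has the form
\begin{equation}\label{eq:lambda}
\lambda(dx)=\chi(y)\mu_\calY(dy)\nu_\calZ(dz).
\end{equation}
Here $\nu_\calZ$ is nonzero and $\sigma$-finite, and $\chi:G\to(0,\infty)$ is a
continuous homomorphism. Since $\chi=1$ on every compact subgroup, $\chi$ is well
defined on cosets of such subgroups. All of this holds for a relatively invariant
measure under the standing assumptions of Kamiya and Takemura (2008, Section 2.2).

Their Theorem 3.4 concerns closed subgroups $H$ and $L\supset K$ such that $H\cap L$
is compact and $\calV=L/K$ is a global cross section for the action of $H$ on
$\calY$. With $\calU=H/(H\cap K)$, it amounts to the factorization
\begin{equation}\label{eq:KT}
\lambda(dx)=\chi(u)\mu_\calU(du)\cdot
\chi(v)\Delta^G(v)\Delta^L(v)^{-1}\mu_\calV(dv)\cdot\nu_\calZ(dz),
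\end{equation}
where $\Delta^G$ and $\Delta^L$ are the right-hand moduli.

\subsection{Orbit types and structure theorems}

Let a group $H$ act on a space $T$. The \emph{type} of $t\in T$ is the conjugacy
class in $H$ of its isotropy subgroup $H_t$. We write $(S)$ for the class of a
subgroup $S$, and $T_{(S)}$ for the set of points of that type. If $T$ carries a
measure and $T_{(S)}$ is conull, we call $(S)$ the \emph{essential type} of the
action. A closed subgroup $H$ of $G$ acts properly on $\calY$, and
$H_{gK}=H\cap gKg^{-1}$.

A locally compact group $A$ is \emph{almost connected} if $A/A^\circ$ is compact.
We shall use the following facts.

\begin{enumerate}
\item[(F1)] (van Dantzig, Gleason, Yamabe; see Montgomery and Zippin (1955).)
The compact open subgroups of $G/G^\circ$ form a neighborhood basis of the identity.
A second countable almost connected group $A$ has compact normal subgroups
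$C_1\supset C_2\supset\cdots$ with trivial intersection such that $A/C_n$ is a Lie
group with finitely many components. Its identity component is $A^\circ C_n/C_n$.

\item[(F2)] (Hochschild (1965), Theorem XV.3.1.)
Let $\Gamma$ be a Lie group with finitely many components. Every compact subgroup
lies in a maximal compact subgroup. For each maximal compact subgroup $M$ there is a
submanifold $E\subset\Gamma^\circ$, diffeomorphic to a Euclidean space and invariant
under conjugation by $M$, such that multiplication $E\times M\to\Gamma$ is a
diffeomorphism.

\item[(F3)] (Principal orbit theorem; Duistermaat and Kolk (2000), Sections
2.6--2.8.) Let a Lie group act smoothly and properly on a connected manifold. Call
a point \emph{regular} if its isotropy subgroup acts trivially on the tangent space
modulo the tangent space of the orbit. The regular points all have the same type.
They form an open set whose complement is a locally finite union of submanifolds of
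positive codimension.

\item[(F4)] (Kechris (1995), Corollary 15.2 and Theorem 18.18.)
A one-to-one Borel map between standard Borel spaces is a Borel isomorphism onto a
Borel set. If a Borel subset of a product of two Polish spaces has $\sigma$-compact
sections over the first factor, then its projection to that factor is Borel, and a
point of each nonempty section can be selected by a Borel map.
\end{enumerate}

We note two consequences. First, a compact open subgroup of $G/G^\circ$ has only
finitely many conjugates under $K$. By intersecting them, we find open almost
connected subgroups $O$ of $G$, normalized by $K$, with $O/G^\circ$ arbitrarily
small. Each $OK$ is again an open almost connected subgroup.

Second, let $A\supset K$ be a closed almost connected subgroup and take $C_n$ as in
(F1). Let $M$ be the inverse image in $A$ of a maximal compact subgroup of $A/C_1$
containing the image of $K$. Then
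\begin{equation}\label{eq:M}
M \text{ is compact},\quad KC_n\subset M,\quad
M/C_n\text{ is maximal compact in }A/C_n .
\end{equation}
The last assertion holds because a larger compact subgroup of $A/C_n$ would have a
larger image in $A/C_1$.

\section{Hierarchical decomposition and extended decomposable distribution along a chain}

We first decide when the decompositions exist, and then derive the distributions of
their parts.

\subsection{Hierarchical orbital decomposition along a chain}

Our first lemma is the usual factorization, in a Borel form that can be iterated.

\begin{lm}\label{lm:section}
Let a closed subgroup $H$ of $G$ act continuously and properly on a second countable,
locally compact Hausdorff space $T$, and let $S$ be a compact subgroup of $H$.
\begin{enumerate}
\item[{\rm (i)}] The set $T_{(S)}$ is Borel and has a Borel global cross section
$\calV$ with isotropy subgroup $S$. For any such $\calV$, the map $(hS,v)\mapsto hv$
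is a Borel isomorphism of $H/S\times\calV$ onto $T_{(S)}$.
\item[{\rm (ii)}] Let $\rho$ be a Radon measure on $T$ with
$\rho(hB)=\psi(h)\rho(B)$ for a continuous homomorphism $\psi:H\to(0,\infty)$. Then
$\rho=\psi\mu_{H/S}\otimes\nu$ on $T_{(S)}$ for a unique $\sigma$-finite measure
$\nu$ on $\calV$. For any compact $D\subset H/S$ of positive measure,
\begin{equation}\label{eq:nu}
\nu(B)=\frac{\rho(DB)}{\int_D\psi\,d\mu_{H/S}},\qquad
DB=\{hv: hS\in D,\ v\in B\}.
\end{equation}
\end{enumerate}
\end{lm}

\begin{proof}
The set $T_S=\{t:H_t=S\}$ is obtained from the closed set of fixed points of $S$ by
removing the projection of the $\sigma$-compact set $\{(h,t):h\notin S,\ ht=t\}$. So
$T_S$ is Borel. For $t\in T_S$, the set $T_S\cap Ht$ is the orbit of $t$ under the
normalizer of $S$ in $H$, and is therefore $\sigma$-compact. By properness the orbit
space is second countable, locally compact and Hausdorff, hence Polish. Apply (F4)
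to $\{(Ht,t):t\in T_S\}$. It shows that $T_{(S)}$ is Borel, and the image of the
selection is a Borel global cross section. The map in (i) is a continuous bijection
between standard Borel spaces, so it is a Borel isomorphism.

Let $B\subset\calV$ be Borel and relatively compact in $T$. The measure
$D'\mapsto\rho(D'B)$ on $H/S$ is finite on compact sets, and it becomes invariant
after division by $\psi$. By the uniqueness of the invariant measure it equals
$\nu(B)\psi\mu_{H/S}$, with $\nu$ defined by \eqref{eq:nu}. Since $\calV$ is a
countable union of such sets $B$, (ii) follows.
\end{proof}

Thus the problem is to find an essential type. The next lemma is the familiar
geodesic argument from the theory of isometric actions (see Alexandrino and Bettiol
(2009) for this theory). We need the bound on the distance which it provides.

\begin{lm}\label{lm:geodesic}
Let a Lie group $\Gamma$ act properly and smoothly by isometries on a complete
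connected Riemannian manifold. Let $t$ be a regular point and $t'$ any point. There
is $\gamma\in\Gamma$ with
\[
d(t,\gamma t')\le d(t,t')\quad\text{and}\quad
\Gamma_t\subset\gamma\Gamma_{t'}\gamma^{-1}.
\]
If $t'$ is also regular, the inclusion is an equality.
\end{lm}

\begin{proof}
The orbit of $t'$ is closed, so it has a point $\gamma t'$ nearest to $t$. A shortest
geodesic from $t$ to $\gamma t'$ realizes the distance between the two orbits and is
therefore normal to both. As $t$ is regular, $\Gamma_t$ fixes the initial velocity,
and hence the end point. If $t'$ is regular, the same argument applies from the other
end.
\end{proof}

To pass from Lie groups to $G$, we apply the lemma in each Lie quotient. The
difficulty is that the conjugating elements may tend to infinity; Section 4.2 shows
that conjugacy in all the quotients does not imply conjugacy in the limit. We control
these elements by shrinking each quotient onto one fixed manifold.

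\begin{theorem}\label{th:generic}
Let $H$ be a closed subgroup of $G$ and let $y\in\calY$. There is a unique conjugacy
class $\tau(y)$ of subgroups of $H$ such that
\[
H_{ay}\in\tau(y)\quad\text{for almost every } a\in G^\circ
\]
with respect to the Haar measure of $G^\circ$. Moreover, $H_{ay}$ contains a member
of $\tau(y)$ for every $a\in G^\circ$.
\end{theorem}

\begin{proof}
Uniqueness is clear. Replacing $K$ by $G_y$, we may assume that $y=K$. The groups
$aKa^{-1}$, $a\in G^\circ$, lie in the closed almost connected subgroup
$A=G^\circ K$. So we may replace $H$ by $H\cap A$. Take $C_n$ and $M$ as in
\eqref{eq:M}, and put
\[
T_0=A/M,\qquad T_n=A/KC_n\quad(n\ge1).
\]
These are homogeneous spaces of Lie quotients of $A$ with compact isotropy
subgroups. They are connected, because $G^\circ$ acts transitively on them. Choose an
$A$-invariant Riemannian metric $q_n$ on each $T_n$, $n\ge0$. By homogeneity, all
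invariant metrics on these manifolds are complete. By (F2), the natural map
$\pi_n:T_n\to T_0$ is a trivial smooth bundle:
\[
T_n\cong T_0\times M/KC_n .
\]
In particular, its fiber $M/KC_n$ is connected.

For $n\ge1$, the group $H$ acts on $T_n$ through the closed subgroup $HC_n/C_n$ of
$A/C_n$, and this Lie group acts properly. Let $R$ be the set of $a\in G^\circ$ such
that $aKC_n$ is regular in $T_n$ for all $n\ge1$. The image in $T_n$ of the Haar
measure of $G^\circ$ is a $G^\circ$-invariant Radon measure, hence a multiple of the
Riemannian volume. By (F3), $R$ is conull in $G^\circ$.

Fix $a\in R$ and $a'\in G^\circ$. It suffices to find $h\in H$ with
\begin{equation}\label{eq:goal}
H\cap aKa^{-1}\subset h\,(H\cap a'Ka'^{-1})\,h^{-1},
\end{equation}
and with equality when $a'\in R$. Let $t_n,t_n'$ be the images of $a,a'$ in $T_n$.
Fix a smooth path in $T_0$ from $t_0$ to $t_0'$, of length $\ell$. Since $\pi_n$ is
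trivial with connected fiber, this path lifts to a smooth path in $T_n$ from $t_n$
to $t_n'$. Let $\ell_n$ be the $q_n$-length of the lift. Choose $\epsilon_n>0$ with
$\epsilon_n\ell_n\le1$, and give $T_n$ the invariant metric
\[
\pi_n^*q_0+\epsilon_n^2q_n .
\]
Write $d_n$ for its distance and $d_0$ for the distance of $q_0$. Then
$d_n(t_n,t_n')\le\ell+1$, and $\pi_n$ does not increase distances.

Regularity does not depend on the metric, so Lemma \ref{lm:geodesic} gives
$h_n\in H$ with
\begin{equation}\label{eq:hn}
H_{t_n}\subset h_nH_{t_n'}h_n^{-1},\qquad
d_0(t_0,h_nt_0')\le d_n(t_n,h_nt_n')\le\ell+1 .
\end{equation}
Closed balls in $T_0$ are compact, $M$ is compact and $H$ is closed. Hence all the
$h_n$ lie in one compact subset of $H$, and a subsequence converges to some
$h\in H$.

The compact groups $H_{t_n}=H\cap aKC_na^{-1}$ decrease to $H\cap aKa^{-1}$, and
likewise for $a'$. Let $s\in H\cap aKa^{-1}$. For $n\ge m$ we have
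$h_n^{-1}sh_n\in H_{t_n'}\subset H_{t_m'}$. Passing to the limit, we get
$h^{-1}sh\in H_{t_m'}$ for every $m$, which proves \eqref{eq:goal}. If $a'\in R$,
the inclusion in \eqref{eq:hn} is an equality. The same limit argument, applied to
$h_ns'h_n^{-1}$ with $s'\in H\cap a'Ka'^{-1}$, then gives the reverse inclusion.
\end{proof}

For a given subgroup we obtain the following criterion. When $G$ is discrete, it
reduces to Theorem 3.1 of Kamiya and Takemura (2008).

\begin{co}\label{co:one}
Let $H$ be a closed subgroup of $G$.
\begin{enumerate}
\item[{\rm (i)}] The class $\tau(gK)$ depends only on the double coset $HG^\circ gN$.
\item[{\rm (ii)}] The action of $H$ on $\calY$ has an essential type if and only if
$\tau$ is constant almost everywhere. This is the case if $G=HG^\circ N$.
\item[{\rm (iii)}] If $G^\circ N$ has countable index in $G$, then countably many of
the sets $\calY_{(S)}$ cover almost all of $\calY$.
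\end{enumerate}
\end{co}

\begin{proof}
For $n\in N$, the points $agnK$ and $agK$ have the same isotropy subgroup. For
$b\in G^\circ$ and $h\in H$, we have $a(by)=(ab)y$ and $a(hy)=h(h^{-1}ah)y$. The maps
$a\mapsto ab$ and $a\mapsto h^{-1}ah$ preserve the null sets of $G^\circ$. This
proves (i).

By Fubini's theorem and the invariance of $\mu_\calY$, a Borel set $B\subset\calY$ is
conull if and only if, for almost every $y$, we have $ay\in B$ for almost every
$a\in G^\circ$. Taking $B=\calY_{(S)}$ gives (ii). In the situation of (iii), $\tau$
has countably many values $(S_j)$, and we take $B=\bigcup_j\calY_{(S_j)}$.
\end{proof}

We now characterize the pairs $(G,K)$ for which no restriction on $H$ is needed.

\begin{theorem}\label{th:all}
The following conditions are equivalent.
\begin{enumerate}
\item[{\rm (i)}] $G/N$ is connected.
\item[{\rm (ii)}] $G=G^\circ N$.
\item[{\rm (iii)}] Every closed subgroup of $G$ has an essential type on $\calY$.
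\item[{\rm (iv)}] Every open subgroup of $G$ has an essential type on $\calY$.
\end{enumerate}
\end{theorem}

\begin{proof}
Corollary \ref{co:one} gives (ii)$\Rightarrow$(iii). Open subgroups are closed, so
(iii)$\Rightarrow$(iv).

(i)$\Rightarrow$(ii): The orbits of an open subgroup on $G/N$ are open, so every open
subgroup is transitive on $G/N$. Take an open almost connected subgroup $A\supset K$,
with $C_n$ and $M$ as in \eqref{eq:M}. Since $G=AN$, it is enough to show that each
$g\in A$ lies in $G^\circ N$. Consider the decreasing sequence of compact sets
\[
F_n=\{m\in M\cap G^\circ C_ng:\ m\text{ normalizes }KC_n\}.
\]
We claim that $F_n$ is not empty. The subgroup $G^\circ C_n$ of $A$ is open, so
$G^\circ C_ng$ contains an element of $N$. Let $w$ be the image of this element in
$A/C_n$, and write $w=bm$ with $b\in E$ and $m\in M/C_n$ as in (F2). For
$k\in KC_n/C_n$, put $k'=w^{-1}kw\in KC_n/C_n$. The equation $kw=wk'$ reads
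\[
(kbk^{-1})(km)=b\,(mk').
\]
The uniqueness of the factorization in (F2) gives $m^{-1}km=k'=w^{-1}kw$. Hence $m$
normalizes $KC_n/C_n$. Since $b$ lies in the identity component, any lift of $m$ to
$M$ belongs to $F_n$. This proves the claim.

An element of $\bigcap_nF_n$ lies in $\bigcap_nG^\circ C_ng=G^\circ g$ and normalizes
$\bigcap_nKC_n=K$. Therefore $g\in G^\circ N$.

(iv)$\Rightarrow$(i): Let $O$ be an open almost connected subgroup normalized by $K$,
and put $A=OK$. Every orbit of $A$ on $\calY$ is open and so has positive measure. By
(iv), all points of $\calY$ have the same type under $A$. This type is $(K)$, as we
see at the point $K$. Hence, for any $g\in G$, there is $s\in Ag$ with
$A\cap sKs^{-1}=K$.

It follows that $s^{-1}Ks\subset K\subset A$. So $s^{-1}Ks$ is the isotropy subgroup
of $A$ at $s^{-1}K$, and it equals $wKw^{-1}$ for some $w\in A$. In each Lie quotient
$A/C_n$, the images of $wKw^{-1}\subset K$ are compact Lie groups with the same
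dimension and the same number of components. They therefore coincide. Intersecting
their inverse images over $n$, we get $wKw^{-1}=K$, that is, $s\in N$.

We have shown that $G=AN=ON$. Since $O/G^\circ$ can be taken arbitrarily small,
$G^\circ N$ is dense in $G$. So the image of $G^\circ$ is a dense connected subset of
$G/N$, and (i) follows.
\end{proof}

Condition (i) holds whenever $G/K$ is connected or $K$ is normal. In particular it
holds for all connected groups and for all free actions. For a totally disconnected
group it says that $K$ is normal.

Next, consider a chain of closed subgroups
\begin{equation}\label{eq:chain}
G=H_0\supset H_1\supset\cdots\supset H_k .
\end{equation}
One might expect a new connectedness condition at each step. The following theorem
shows that none is needed.

\begin{theorem}\label{th:chain}
Suppose that each $H_i$ has an essential type $(K_i)$ on $\calY$, as is the case when
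$G/N$ is connected. Take $K_0=K$ and put $\calU_i=H_i/K_i$. Then the following hold
for $i=1,\dots,k$.
\begin{enumerate}
\item[{\rm (i)}] The action of $H_i$ on $\calU_{i-1}$ has essential type $(K_i)$. So
Lemma \ref{lm:section} gives a cross section $\calV_i\subset\calU_{i-1}$ and a
measure $\nu_i$ with $\mu_{\calU_{i-1}}=\mu_{\calU_i}\otimes\nu_i$.
\item[{\rm (ii)}] For any choice of these cross sections, the map
\[
\Phi_i(hK_i,\ g_iK_{i-1},\dots,g_1K_0)=hg_i\cdots g_1K
\]
is an $H_i$-equivariant Borel isomorphism of
$\calU_i\times\calV_i\times\cdots\times\calV_1$ onto a conull $H_i$-invariant Borel
subset of $\calY$, where $H_i$ acts on the first factor only. It carries
$\mu_{\calU_i}\otimes\nu_i\otimes\cdots\otimes\nu_1$ to $\mu_\calY$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use induction, starting from the identity map $\Phi_0$ of $\calY$. Assume (ii) for
$i-1$. As $\Phi_{i-1}$ is one-to-one and equivariant, the points
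$\Phi_{i-1}(u,v_{i-1},\dots,v_1)$ and $u$ have the same isotropy subgroup in $H_i$.
Let $B$ be the Borel set of those $u\in\calU_{i-1}$ whose type under $H_i$ is not
$(K_i)$. Then $\Phi_{i-1}$ maps $B\times\calV_{i-1}\times\cdots\times\calV_1$ into a
null set. The measures $\nu_j$ are nonzero, so $B$ is null. This is (i).

The map $\Phi_i$ is obtained by substituting the isomorphism of Lemma
\ref{lm:section}, from $\calU_i\times\calV_i$ onto the complement of $B$, into the
first argument of $\Phi_{i-1}$. This gives (ii).
\end{proof}

\begin{rem}
Suppose that $G/N$ is connected, and let $(S)$ be the essential type of a closed
subgroup $H$. By Theorem \ref{th:chain}(i), every closed subgroup of $H$ has an
essential type on $H/S$. By Theorem \ref{th:all}, the quotient of $H$ by the
normalizer of $S$ is connected. Thus the pair $(H,S)$ inherits the condition, however
disconnected $H$ may be.
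\end{rem}

\begin{rem}
In many multivariate problems there is nothing to check. Let a Lie group $G$ act
smoothly and properly on a connected manifold $\calX$, and let $\lambda\ne0$ be a
relatively invariant Radon measure which is absolutely continuous in local
coordinates. By (F3) and Lemma \ref{lm:section}, the assumptions of Section 2.1 hold
after an invariant null set is removed. By (F3) again, every closed subgroup has an
essential type on $\calX$, and hence on $\calY$ by \eqref{eq:lambda}. So $G/N$ is
connected.
\end{rem}

\subsection{Extended decomposable distribution along a chain}

In the situation of Theorem \ref{th:chain}, write $\calU=\calU_k$. Outside an
$H_k$-invariant $\lambda$-null set we have the bimeasurable correspondence
\begin{equation}\label{eq:parts}
x=hg_k\cdots g_1z\ \leftrightarrow\ (u,v_k,\dots,v_1,z),\qquad
u=hK_k,\quad v_i=g_iK_{i-1}.
\end{equation}
For each $i$, the statistic $(v_i,\dots,v_1,z)$ is a maximal invariant under $H_i$ on
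a conull $H_i$-invariant set. The following definition extends Definition 3.1 of
Kamiya and Takemura (2008).

\begin{definition}
A distribution on $\calX$ is called extended decomposable along the chain
\eqref{eq:chain} if, in the coordinates \eqref{eq:parts}, it has the form
\begin{equation}\label{eq:density}
f_\calU(u)\,f_k(v_k)\cdots f_1(v_1)\,f_\calZ(z)\,\lambda(dx)
\end{equation}
with nonnegative measurable factors.
\end{definition}

\begin{theorem}\label{th:main}
Let \eqref{eq:chain} be any chain of closed subgroups. Suppose that $G/N$ is
connected or, more generally, that each $H_i$ satisfies the criterion of Corollary
\ref{co:one}{\rm (ii)}. Then the decomposition \eqref{eq:parts} exists. If $x$ has
the distribution \eqref{eq:density}, the $k+2$ parts $u,v_k,\dots,v_1,z$ are
independent, and their distributions are proportional to
\[
f_\calU(u)\chi(u)\mu_\calU(du),\qquad
f_i(v_i)\chi(v_i)\nu_i(dv_i)\quad(1\le i\le k),\qquad
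f_\calZ(z)\nu_\calZ(dz).
\]
Conversely, if $x$ has a density with respect to $\lambda$ and the parts are
independent, then the distribution of $x$ has the form \eqref{eq:density}.
\end{theorem}

\begin{proof}
Existence follows from Corollary \ref{co:one} and Theorems \ref{th:all} and
\ref{th:chain}. Since $\chi$ is a homomorphism,
$\chi(y)=\chi(u)\chi(v_k)\cdots\chi(v_1)$. So \eqref{eq:lambda} and Theorem
\ref{th:chain}(ii) give
\[
\lambda(dx)=\chi(u)\mu_\calU(du)\cdot\prod_{i=1}^k\chi(v_i)\nu_i(dv_i)\cdot
\nu_\calZ(dz).
\]
Thus \eqref{eq:density} is the product of the measures in the statement. Its total
mass is one, so each factor has finite positive mass. For the converse, each marginal
distribution has a density with respect to the corresponding $\sigma$-finite factor
of $\lambda$. Under independence, the product of these densities is a density of $x$.
\end{proof}

The theorem of Kamiya and Takemura is the case $k=1$, $\calV_1=L/K$. There, by the
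uniqueness in Lemma \ref{lm:section}, $\nu_1$ is the measure
$\Delta^G(\Delta^L)^{-1}\mu_\calV$ of \eqref{eq:KT}. In general $\nu_i$ is given by
\eqref{eq:nu} with $\psi=1$.

For Lie groups we can be more concrete: a star-shaped subset of a Euclidean space
takes the place of $L$. The construction combines the usual cut locus argument with a
Jacobian computation of the kind found in Wijsman (1990). We state it for the first
step of the chain. For the $i$th step, replace $(G,K,H)$ by $(H_{i-1},K_{i-1},H_i)$.
Lie algebras are denoted by German letters.

\begin{prop}\label{prop:jacobian}
Let $G$ be a Lie group, and let $H$ be a closed subgroup with essential type $(S)$ on
$\calY$. Let $\eta_1,\dots,\eta_r\in\mathfrak h$ give a basis of
$\mathfrak h/\mathfrak s$, and put $m=\dim\calY-r$. Up to a null set, the cross
section can be taken to be a disjoint union of pieces
\[
\{g(\xi)K:\xi\in D\},
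\]
one for each component of the orbit space. Here $D\subset\bbR^m$ is Borel and
star-shaped about the origin, $g:\bbR^m\to G$ is smooth, and $\xi\mapsto g(\xi)K$ is
one-to-one on $D$. On each piece,
\[
\nu(d\xi)=c\,\Big|\det\Big(\Ad(g^{-1})\eta_1,\dots,\Ad(g^{-1})\eta_r,\
g^{-1}\frac{\partial g}{\partial\xi_1},\dots,
g^{-1}\frac{\partial g}{\partial\xi_m}\Big)\Big|\,d\xi ,
\]
where $g=g(\xi)$ and the determinant is taken in a fixed basis of
$\mathfrak g/\mathfrak k$. The constant $c$ depends only on the bases and the Haar
measures.
\end{prop}

\begin{proof}
Give $\calY$ a $G$-invariant Riemannian metric. Let $\calY'$ be the union of the
$H$-translates of one component of $\calY$. By (F3) there is a regular point
$y\in\calY'$ with $H_y=S$. Identify the normal space of $Hy$ at $y$ with $\bbR^m$, and
let $\Exp:\bbR^m\to\calY$ be the Riemannian exponential map. By regularity, $S$ fixes
every point $\Exp\xi$. Since $\bbR^m$ is contractible, $\Exp$ has a smooth lift
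$g:\bbR^m\to G$.

Let $D'$ be the closed set of those $\xi$ with $d(Hy,\Exp\xi)=\|\xi\|$. The shortest
geodesics from $Hy$ are the curves $h\Exp(t\xi)$, $0\le t\le1$, with $h\in H$ and
$\xi\in D'$. Two of them coincide if and only if they have the same $(hS,\xi)$. Let
$D$ consist of those $\xi\in D'$ for which the shortest geodesic from $Hy$ to
$\Exp\xi$ is unique. Then $D'\setminus D$ is a projection of the $\sigma$-compact set
\[
\{(\xi,h,\xi')\in D'\times H\times D':\ h\Exp\xi'=\Exp\xi,\ (hS,\xi')\ne(S,\xi)\},
\]
so $D$ is Borel. If $\xi\in D'$ and $0\le t<1$, then $t\xi\in D$, because a shortest
path has no corner. So $D$ is star-shaped.

The smooth map $\Psi(hS,\xi)=hg(\xi)K$ is one-to-one on $H/S\times D$. The function
$d(Hy,\cdot)$ is Lipschitz on each component of $\calY'$, hence differentiable almost
everywhere. At a point of differentiability outside $Hy$, every shortest geodesic
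arrives in the direction of the gradient, so there is only one. Therefore
$\Psi(H/S\times D)$ is conull in $\calY'$, and $\Exp D$ is a global cross section of
this set.

By invariance, the Jacobian of $\Psi$ does not depend on $hS$. Differentiating at
$(S,\xi)$ and translating by $g(\xi)^{-1}$, we obtain the stated determinant. The
change of variables formula completes the proof.
\end{proof}

It remains to show that the hypothesis of Theorem \ref{th:main} cannot be weakened,
even if the parts are defined in some other way. Let $H$ be a closed subgroup, and let
$y$ have a distribution $P$ on $\calY$. By a \emph{splitting} of $y$ we mean a pair
$(u,v)$ of Borel maps, from an $H$-invariant Borel set of probability one into
standard Borel spaces, with three properties: $u$ is equivariant for some action of
$H$ on its range, $v$ is a maximal invariant under $H$, and $(u,v)$ is one-to-one.

Let $p_1,p_2,\dots$ be the probabilities of those types which have positive
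probability. The \emph{entropy of the type} is
\[
\Ent(P)=-\sum_jp_j\log p_j\quad\text{if }\sum_jp_j=1,
\]
and $\Ent(P)=\infty$ otherwise. The mutual information $I(u;v)$ is the
Kullback--Leibler divergence of the joint distribution from the product of the
marginal distributions. The idea of the next bound is that the type is a common
function of $u$ and $v$, in the sense of G\'acs and K\"orner (1973).

\begin{theorem}\label{th:info}
Let $H$ be any closed subgroup of $G$.
\begin{enumerate}
\item[{\rm (i)}] For every $P$ and every splitting, $I(u;v)\ge\Ent(P)$.
\item[{\rm (ii)}] Suppose that $G^\circ N$ has countable index, as it does when $G$ is
a Lie group or a discrete group. Then there is a splitting, defined almost everywhere
on $\calY$, with the following property. Under every distribution
$f_\calU(u)f_\calV(v)f_\calZ(z)\lambda(dx)$, the part $z$ is independent of $(u,v)$,
the parts $u$ and $v$ are conditionally independent given the type, and
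$I(u;v)=\Ent(P)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We work within the domain of the splitting. An element of $H$ which fixes $u(y)$
fixes $(u(y),v(y))$, and hence $y$. So $H_{u(y)}=H_y$. Let $y'$ be an independent copy
of $y$. The distribution $Q$ of $(u(y),v(y'))$ is the product of the marginal
distributions. If
\[
(u(y),v(y'))=(u(y''),v(y''))
\]
for some $y''$, then $H_y=H_{y''}$ and $y'\in Hy''$. So $y$, $y'$ and $y''$ have the
same type.

Let $B_j$ be the image under $(u,v)$ of the type with probability $p_j$, and let $B_*$
be the image of all the remaining types. By Lemma \ref{lm:section} and (F4), these are
disjoint Borel sets. The preceding observation gives $Q(B_j)\le p_j^2$. It also gives
$Q(B_*)=0$, by Fubini's theorem, since each remaining type has probability zero. If
$\sum_jp_j<1$, the joint distribution gives positive mass to $B_*$, and so
$I(u;v)=\infty$. Otherwise, since passing to a partition does not increase the
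divergence,
\[
I(u;v)\ge\sum_jp_j\log\frac{p_j}{Q(B_j)}\ge-\sum_jp_j\log p_j .
\]

(ii) By Corollary \ref{co:one}(iii), countably many distinct types $(S_j)$ cover almost
all of $\calY$. Apply Lemma \ref{lm:section} to each of them, obtaining $\calV_j$ and
$\nu_j$. Let $u$ and $v$ take values in the disjoint unions $\bigsqcup_jH/S_j$ and
$\bigsqcup_j\calV_j$. This is a splitting, and $z$ is independent of it by
\eqref{eq:lambda}. The distribution of $(u,v)$ is proportional to
\[
\sum_j(f_\calU\chi\mu_{H/S_j})\otimes(f_\calV\chi\nu_j),
\]
which shows the conditional independence. If the block $H/S_j\times\calV_j$ has
probability $p_j>0$, the density of the joint distribution with respect to $Q$ equals
$1/p_j$ on that block. Hence $I(u;v)=-\sum_jp_j\log p_j$.
\end{proof}

\begin{co}\label{co:sharp}
A closed subgroup $H$ has an essential type on $\calY$ if and only if some distribution
with a positive density on $\calY$ has a splitting into independent parts. This holds
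for every closed subgroup $H$ if and only if $G/N$ is connected.
\end{co}

\begin{proof}
If there is an essential type, use Theorem \ref{th:main} with $k=1$ and positive
integrable factors, which exist by $\sigma$-finiteness. Conversely, independence forces
$\Ent(P)=0$ by Theorem \ref{th:info}(i). So one type has probability one, and it is
essential because the density is positive. The last assertion now follows from Theorem
\ref{th:all}.
\end{proof}

\section{Examples}

None of the following examples satisfies the hypotheses of Kamiya and Takemura (2008,
Theorem 3.4), apart from degenerate cases in Section 4.3.

\subsection{Two-sample Wishart problem}

We take the setting of Section 4.2 of that paper, with different subgroups. Let $p\ge2$,
and let $G=GL(p)$ act by congruence on the pairs
\[
(W_1,W_2)=(B\Lambda B^t,\ B(I_p-\Lambda)B^t),\qquad B\in GL(p),
\]
where $\Lambda=\diag(\lambda_1,\dots,\lambda_p)$ and $1>\lambda_1>\cdots>\lambda_p>0$.
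The group $K$ consists of the diagonal matrices with entries $\pm1$. The measure
$\lambda=\prod_{i=1}^2(\det W_i)^{(n_i-p-1)/2}dW_i$ has multiplier $\chi(B)=|\det B|^n$,
where $n=n_1+n_2$. Since $G=G^\circ K$, Theorem \ref{th:main} applies to every chain of
closed subgroups of $GL(p)$. These include block diagonal groups, orthogonal groups,
permutation groups and $GL(p,\bbZ)$.

For instance, let $H_1$ be the group of nonsingular diagonal matrices and $H_2$ the
group of nonzero scalar matrices. The isotropy subgroup of $H_1$ at $BK$ is $K$ when
$B=I_p$, but it is $\{\pm I_p\}$ when $B$ has no zero entry. So there is no global cross
section on $\calY$, and $K_1=K_2=\{\pm I_p\}$. Almost every coset $BK$ has a unique
representative
\[
B=r\diag(\theta)R .
\]
Here $r>0$, the vector $\theta$ is a unit vector with $\theta_1>0$, and $R$ has rows of
unit length and positive entries in its first row and first column. Let $d\theta$ be the
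surface measure of the sphere, and $\omega(dR)$ the product of the surface measures for
the rows of $R$. Passing to polar coordinates twice, we find that
$\chi(B)|\det B|^{-p}dB$ is proportional to
\[
r^{np-1}dr\cdot\prod_{i=1}^p|\theta_i|^{n-1}d\theta\cdot|\det R|^{n-p}\omega(dR).
\]
Under any density $f_\calU(r)f_2(\theta)f_1(R)f_\calZ(\Lambda)$ the four parts are
independent. The laws of the first three are obtained by multiplying the displayed
factors by $f_\calU$, $f_2$ and $f_1$. Independent Wishart matrices with covariance
$\sigma^2I_p$ correspond to $f_\calU(r)\propto\exp(-r^2/2\sigma^2)$, with the other
factors constant.

\subsection{Groups that are not Lie groups}

Let $G=SO(3)^{\bbN}$ and $K=SO(2)^{\bbN}$, so that $\calY$ is the space of infinite
sequences of directions. Since $G$ is connected, Theorem \ref{th:main} again applies to
every chain. Take $H=K$. The isotropy subgroup is trivial exactly when no term of the
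sequence is a pole, so the essential type is trivial. The exceptional sequences are
dense, however, and no nonempty open set has a single type. Hence the conull set in
Theorem \ref{th:generic} cannot in general be taken to be open.

Next, for a Lie group $G$, connectedness of the orbit space of $H$ on $\calY$ gives
$G=HG^\circ K$, and hence an essential type. This is false for general groups. Let
$\bbZ_2$ denote the $2$-adic integers, and let $t\in\bbZ_2$ act on $\bbZ_2^2$ by
$(a,b)\mapsto(a,b+ta)$. Put
\begin{align*}
G&=\bbR\times(\bbZ_2^2\rtimes\bbZ_2),\\
H&=\{(j,w,j): j\in\bbZ,\ w\in\bbZ_2^2\},\\
S_t&=\{(0,(a,ta),0):a\in\bbZ_2\},\qquad K=S_0 .
\end{align*}
Then $H$ is closed, and its orbit space on $\calY$ is the solenoid
$(\bbR\times\bbZ_2)/\bbZ$, which is connected. The isotropy subgroup at $(r,w,t)K$ is
$S_t$. The groups $S_t$ and $S_{t'}$ are conjugate in $H$ if and only if
$t'-t\in\bbZ$. So every type is null. By Theorem \ref{th:info}, $I(u;v)=\infty$ for
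every splitting of every distribution with a density.

On the other hand, after the $2$-adic coordinates are reduced modulo $2^n$, any two of
the groups $S_t$ become conjugate, by an element $(j_n,0,j_n)$ with
$j_n\equiv t'-t\pmod{2^n}$. If $t'-t\notin\bbZ$, then $|j_n|\to\infty$. This is the
behavior that \eqref{eq:hn} rules out along the orbits of $G^\circ$.

\subsection{Partial rankings}

Suppose that a judge names the best $r$ of $m$ objects without ordering them, where
$m\ge3$ and $0<r<m$. The symmetric group $G=S_m$ acts transitively on the possible
answers, with $K=S_r\times S_{m-r}$. This subgroup is not normal, so $G/N$ is
disconnected. Let the objects fall into two categories of sizes $a$ and $m-a$, and let
$H=S_a\times S_{m-a}$. A maximal invariant under $H$ is the number $j$ of chosen objects
in the first category. The isotropy subgroup is
\[
(S_j\times S_{a-j})\times(S_{r-j}\times S_{m-a-r+j}).
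\]
Its conjugacy class in $H$ determines, and is determined by, the sizes of its orbits in
each category. Hence two different values $j$ and $j'$ give the same type if and only if
$j+j'=a$ and $m=2r$.

Let the answer be uniformly distributed, so that $j$ is hypergeometric. By Theorem
\ref{th:info}, the least value of $I(u;v)$ over all splittings is the entropy of $j$ when
$m\ne2r$, and the entropy of $|2j-a|$ when $m=2r$. In the first case the equivariant
part of any splitting reveals the invariant part completely. For complete rankings, by
contrast, the action is free, and Theorem \ref{th:main} gives independent parts along
every chain of subgroups.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}}

\item Alexandrino, M. M.\ and Bettiol, R. G. (2009).
Introduction to Lie groups, isometric and adjoint actions and some generalizations.
arXiv:0901.2374.

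\item Andersson, S. (1982).
Distributions of maximal invariants using quotient measures.
{\it Ann. Statist.}, {\bf 10}, 955--961.

\item Barndorff-Nielsen, O. E., Bl{\ae}sild, P.\ and Eriksen, P. S. (1989).
{\it Decomposition and Invariance of Measures, and Statistical Transformation Models}.
Springer-Verlag, Berlin.

\item Biller, H. (2003).
Proper actions on cohomology manifolds.
{\it Trans. Amer. Math. Soc.}, {\bf 355}, 407--432.

\item Bondar, J. V. (1976).
Borel cross-sections and maximal invariants.
{\it Ann. Statist.}, {\bf 4}, 866--877.

\item Chirvasitu, A. (2024).
Orbit misbehavior, isotropy discontinuity, and large isotypic components.
arXiv:2402.08121.

\item Duistermaat, J. J.\ and Kolk, J. A. C. (2000).
{\it Lie Groups}. Springer-Verlag, Berlin.

\item G\'acs, P.\ and K\"orner, J. (1973).
Common information is far less than mutual information.
{\it Problems Control Inform. Theory}, {\bf 2}, 149--162.

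\item Gentner, D.\ and Last, G. (2011).
Palm pairs and the general mass-transport principle.
{\it Math. Z.}, {\bf 267}, 695--716.

\item Hashorva, E. (2026).
Multihomogeneous measures and stochastic polar representations.
arXiv:2608.30059.

\item Hochschild, G. (1965).
{\it The Structure of Lie Groups}. Holden-Day, San Francisco.

\item J\"ustel, D. (2018).
The Zak transform on strongly proper $G$-spaces and its applications.
{\it J. London Math. Soc.}, {\bf 97}, 47--76.

\item Kamiya, H. (2014).
A unified approach to marginal equivalence in the general framework of group invariance.
arXiv:1403.7379.

\item Kamiya, H.\ and Takemura, A. (2008).
Hierarchical orbital decompositions and extended decomposable distributions.
{\it J. Multivariate Anal.}, {\bf 99}, 339--357.
Numbering follows the arXiv version of June 2006.

\item Kamiya, H., Takemura, A.\ and Kuriki, S. (2008).
Star-shaped distributions and their generalizations.
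{\it J. Statist. Plann. Inference}, {\bf 138}, 3429--3447.

\item Kechris, A. S. (1995).
{\it Classical Descriptive Set Theory}. Springer-Verlag, New York.

\item Montgomery, D.\ and Zippin, L. (1955).
{\it Topological Transformation Groups}. Interscience, New York.

\item Wijsman, R. A. (1990).
{\it Invariant Measures on Groups and Their Use in Statistics}.
Institute of Mathematical Statistics, Hayward, California.

\end{list}

\end{document}
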